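# An Exponential Lower Bound for Structurally Convex Programs with P-Matrix Linear Complementarity Constraints and for Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chen and Fukushima found a condition under which a program with P-matrix linear complementarity constraints, and its smoothing, reduce to convex programs. We study how much can be expressed under any condition of this kind. Call a program with a linear objective *structurally convex* if its reduced objective is convex for every affine right-hand side. Suppose that such a reduced objective, or its smoothing, approximates the $n\times n$ maximum weight assignment function within a factor $\gamma$ on $[-1,1]^{n\times n}$. We prove that the number $m$ of complementarity constraints satisfies $\ln(mn)=\Omega\big(n/(\gamma^2\ln^4 2\gamma)\big)$, and that $m=n^{O(1)}2^{O(n/\gamma^2)}$ suffices. Thus every constant factor costs $2^{\Theta(n)}$ constraints, although the assignment problem is a small linear program. The same lower bound holds for discounted Markov decision processes with fixed transitions and affine rewards, for input convex neural networks, and for projections of combinatorial cubes.

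**Key words.** mathematical program with equilibrium constraints, P-matrix, convex reformulation, Markov decision process, assignment problem, lower bound.

**AMS subject classifications.** 90C33, 90C40, 68Q17.

## 1 Introduction

Let $M\in R^{m\times m}$ be a P-matrix, and let $N$ be a linear map into $R^m$. This paper concerns the problem

$$\begin{array}{ll}\text{minimize}&\langle d,x\rangle+c^Ty\\ \text{subject to}&x\in X,\quad y\ge0,\quad My+Nx+q\ge0,\\ &y^T(My+Nx+q)=0.\end{array}\tag{1.1}$$

For $r\in R^m$, write $y(r)=y_0(r)$ for the unique solution of $y\ge0$, $My+r\ge0$, $y^T(My+r)=0$. For $\mu>0$, write $y_\mu(r)$ for the unique solution of

$$y>0,\qquad w=My+r>0,\qquad y_iw_i=\mu^2,\quad i=1,\dots,m.\tag{1.2}$$

The function $y_\mu$ is smooth and tends to $y$ uniformly as $\mu\downarrow0$ [7, Proposition 2.1 and Corollary 2.1]. Eliminating $y$ from (1.1) gives the reduced objective $\theta=\theta_0$ and its smoothing

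$$\theta_\mu(x)=\langle d,x\rangle+c^Ty_\mu(Nx+q).$$

Chen and Fukushima [7] showed that these functions are convex when $c\ge0$ and $M$ is triangular with nonpositive off-diagonal entries. They regarded this class as rather special. How much more could be modelled under a better condition on $M$ and $c$?

We call $(M,c)$ *structurally convex* if $r\mapsto c^Ty(r)$ is convex on $R^m$. This is the weakest condition on $(M,c)$ that makes $\theta$ convex for all $N$ and $q$. We test it on the assignment function

$$\nu(x)=\max\Big\{\sum_{e\in\mathcal M}x_e\ \Big|\ \mathcal M\text{ is a matching of }K_{n,n}\Big\},\qquad x\in R^{n\times n},$$

where the empty matching is allowed. This is the value of a linear program with $n^2$ nonnegative variables and $2n$ constraints.

Our main result (Theorem 3.3) is as follows. If $(M,c)$ is structurally convex, $\mu\ge0$, $\gamma\ge1$, and $\nu/\gamma-n^{-2}\le\theta_\mu\le\nu+n^{-2}$ on $[-1,1]^{n\times n}$, then

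$$\ln(mn)\ \ge\ \frac{\kappa\, n}{\gamma^2\ln^4(2\gamma)}\tag{1.3}$$

for an absolute constant $\kappa>0$. The data may be arbitrary real numbers.

Theorem 4.1 shows that (1.3) is sharp, apart from the factor $\ln^4(2\gamma)$ and a polynomial factor in $m$. In particular, the triangular class of [7] attains $\gamma=5\sqrt n$ with polynomially many constraints. No structurally convex program of polynomial size improves on this by more than a polylogarithmic factor.

Some restriction on the objective is necessary, since a general convex objective could be $\nu$ itself. The hypothesis on $(M,c)$ cannot be dropped either. By [19], $\nu$ has $(\max,+,-)$-circuits of polynomial size, so it is the reduced objective of a small program (1.1) with a triangular P-matrix.

The proof applies to all monotone convex fixed point equations that obey a comparison principle and have small fan-in. It therefore separates linear programming from infinite horizon stochastic dynamic programming, when the weights $x$ enter through affine rewards. The result concerns the size of formulations, not running time.

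The closest earlier results treat computations without feedback.

- Jerrum and Snir [11] proved an exponential bound for solving the assignment problem exactly by $(\max,+)$-circuits. Jukna and Seiwert [12] obtained approximation bounds in that model for other problems, including hypergraph matching.
- Hertrich and Stargalla proved exponential bounds for such circuits with scalar multiplication gates; see the account in [9].
- Hertrich and Loho [10] bounded the size of input convex networks through extension complexity, which is only polynomial for $\nu$.
- Cavalar et al. [6] proved a bound $2^{n^{\Omega(1)}}$ for monotone Boolean circuits that detect perfect matchings. Their gates need not be convex, and our theorem does not imply theirs.

On the geometric side, Kaibel and Walter [13] proved exponential bounds for exact projections of simple polytopes. Such bounds do not survive approximation, because a small perturbation makes any polytope simple. We know of no earlier superpolynomial bound for approximating a small linear program by Markov decision processes with cycles.

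Our argument follows Razborov's approximation method [18], which Pudlák [17] extended to real gates. As in [6], we pass from a small matching to its vertex set. Planting a set in a random set and truncating weights are ideas from work on sunflowers and selector processes [2, 4, 16]. We add two ingredients. The approximators are defined all at once as a fixed point, so feedback and the length of the horizon cost nothing. An exchange inequality between two affine functions replaces the sunflower lemma and gives the nearly sharp exponent.

Section 2 converts structurally convex programs into fixed point equations. Section 3 proves the lower bound. Section 4 gives the matching construction and applications.

Throughout, $n\ge2$, and $\kappa$ denotes a sufficiently small absolute positive constant. Inequalities between vectors or matrices are entrywise. We write $\mathbf 1$ for the all-ones matrix, $E_e$ for the unit matrix of an edge $e$, and $|x|$ for the sum of the entries of $x\ge0$.

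## 2 Structural convexity and Bellman systems

For $t\in[0,1]^m$ put

$$M(t)=I-\operatorname{diag}(t)+\operatorname{diag}(t)M,\qquad \lambda(t)^T=c^TM(t)^{-1}.$$

The function $\det M(t)$ is affine in each $t_i$, and its values at the vertices of the cube are the principal minors of $M$. Hence it is positive. By Cramer's rule, $\lambda_i(t)=\Delta_i(t)/\det M(t)$, where $\Delta_i(t)$ is the determinant of $M(t)$ with row $i$ replaced by $c^T$. The function $\Delta_i$ is affine in each variable and does not depend on $t_i$.

Condition 2 below is the weak form of the $n$-step property, whose connection with hidden Minkowski matrices is classical [14, 15]. This section adapts that theory to degenerate $c$ and to $\mu>0$.

**Proposition 2.1** *For a P-matrix $M$, the following are equivalent.*

1. *$(M,c)$ is structurally convex.*
2. *$M_{JJ}^{-T}c_J\ge0$ for every index set $J$.*
3. *$\lambda(t)\ge0$ for all $t\in[0,1]^m$.*
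4. *$c^Ty_\mu(\cdot)$ is convex for every $\mu>0$.*

**Proof:** $1\Rightarrow2$. Let $i\in J$ and $H=J\setminus\{i\}$. Choose $\bar y,\bar w\ge0$ whose supports are $H$ and the complement of $J$, respectively. Set $\bar r=\bar w-M\bar y$. For $r$ near $\bar r$, the solution $y(r)$ is the basic solution of $H$ or of $J$. Therefore

$$c^Ty(r)=-c_H^TM_{HH}^{-1}r_H+(M_{JJ}^{-T}c_J)_i\max\{0,\ell(r)\},\tag{2.1}$$

where $\ell(r)=M_{iH}M_{HH}^{-1}r_H-r_i$ is a nonzero linear form vanishing at $\bar r$. Convexity forces the last coefficient to be nonnegative.

$2\Rightarrow3$. If $t$ is the indicator vector of $J$, then $\lambda_J(t)=M_{JJ}^{-T}c_J$. So $\Delta_i\ge0$ at the vertices with $t_i=1$, hence at all vertices, and hence on the cube.

$3\Rightarrow4$. Differentiate (1.2) along a direction $h$, and put $t_i=y_i/(y_i+w_i)$. This gives

$$M(t)y'=-\operatorname{diag}(t)h,\qquad (M(t)y'')_i=\frac{2w_i(y_i')^2}{y_i(y_i+w_i)}.\tag{2.2}$$

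Thus $c^Ty''=\lambda(t)^TM(t)y''\ge0$.

$4\Rightarrow1$ follows by letting $\mu\downarrow0$. ∎

A *Bellman system* of size $S$ is an equation $z=F(z,x)$ in $z\in R^S$ of the following form. Each $F_i$ is the supremum of a nonempty, possibly infinite, family of affine functions of $(z,x)$ whose coefficients on $z$ are nonnegative. These functions are the *actions* of node $i$. One node $o$ is the *output*.

The *fan-in* is the largest number of variables $z_j$, $x_e$ that occur in a single action. The system is *monotone* if the coefficients on $x$ are also nonnegative. It is *well posed at $x$* if it has a solution $z(x)$ such that, for all $u\in R^S$,

$$u\le F(u,x)\ \Rightarrow\ u\le z(x),\qquad u\ge F(u,x)\ \Rightarrow\ u\ge z(x).\tag{2.3}$$

We shall split long sums by adding *auxiliary nodes*. Each has a single action, which involves only $x$, the old nodes and earlier auxiliary nodes. Eliminating them recovers the old system.

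This operation preserves well-posedness. Indeed, successive substitution turns a vector satisfying either hypothesis of (2.3) in the new system into one satisfying it in the old system. The conclusion follows for the old nodes, and then for the auxiliary nodes in order.

**Theorem 2.1** *Let $(M,c)$ be structurally convex and $\mu\ge0$. On $[-1,1]^{n\times n}$, the function $\theta_\mu$ is a uniform limit of outputs of well posed Bellman systems of fan-in at most 2 and size at most $4m(m+n^2)$.*

**Proof:** By uniform convergence we may assume $\mu>0$.

We first remove redundant indices. Let $O=\{i\mid\Delta_i\equiv0\}$ and let $J$ be its complement. For $i\in J$, the function $\Delta_i$ is nonnegative at all vertices and positive at one of them. So $\lambda_J>0$ on $(0,1)^m$. The identity $c^T=\lambda(t)^TM(t)$ reads

$$c_J^T=\lambda_J(t)^TM(t)_{JJ},\qquad c_O^T=\lambda_J(t)^T\operatorname{diag}(t_J)M_{JO}.$$

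The first equation says that $\lambda_J$ is the function $\lambda$ of the pair $(M_{JJ},c_J)$. The second gives $c_O=0$ at $t=0$, so its right side vanishes identically.

Let $\psi$ be the function $c_J^Ty_\mu(\cdot)$ for the matrix $M_{JJ}$. By (2.2), $\psi$ is constant in the directions of the range of $M_{JO}$. Hence

$$c^Ty_\mu(r)=\psi\big(r_J+M_{JO}\,y_\mu(r)_O\big)=\psi(r_J).$$

If $J$ is empty, $\theta_\mu$ is linear and the claim is clear. Otherwise we pass to $(M_{JJ},c_J)$, and so assume that $\lambda>0$ on $(0,1)^m$.

Let $r=Nx+q$. For small $\varepsilon>0$ put $U=(1-\varepsilon)I+\varepsilon M$ and $W=\varepsilon I+(1-\varepsilon)M$, and consider

$$Uy>0,\qquad Wy+r>0,\qquad (Uy)_i(Wy+r)_i=\mu^2.\tag{2.4}$$

At $\varepsilon=0$ this is (1.2), whose Jacobian is nonsingular. By the implicit function theorem and compactness, (2.4) has solutions that tend to $y_\mu(r)$ as $\varepsilon\downarrow0$, uniformly for $x$ in the box.

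Fix $i$. The vector $c^T$ is not a nonnegative combination of the rows $U_j,W_j$ with $j\ne i$. Otherwise we would have $\lambda_i(t)=0$ for some $t\in[\varepsilon,1-\varepsilon]^m$. By Farkas' lemma there is a vector $\xi^i$ with

$$c^T\xi^i>0,\qquad U_j\xi^i\le0,\quad W_j\xi^i\le0\quad(j\ne i).$$

Let $\Xi$ have the columns $\xi^i$. For $t\in[\varepsilon,1-\varepsilon]^m$, the matrix $M(t)\Xi$ has nonpositive off-diagonal entries, and $\lambda(t)^TM(t)\Xi=c^T\Xi>0$. It is therefore a nonsingular M-matrix, so it has a positive diagonal and a nonnegative inverse [8, Section 3.11].

Substitute $y=\Xi v$. Then

$$(Uy)_i=\alpha_i(v_i-A_i),\qquad (Wy+r)_i=\beta_i(v_i-B_i),$$

where $\alpha_i,\beta_i>0$, and $A_i,B_i$ are affine in $(v,x)$ with nonnegative coefficients on $v$. With $\mu_i=\mu/\sqrt{\alpha_i\beta_i}$, system (2.4) becomes $v=F(v,x)$, where

$$F_i=\frac{A_i+B_i+\sqrt{(A_i-B_i)^2+4\mu_i^2}}2=\max_{0\le\tau\le1}\Big\{(1-\tau)A_i+\tau B_i+2\mu_i\sqrt{\tau(1-\tau)}\Big\}.$$

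To verify (2.3), let $u\le F(u,x)$ and $u'\ge F(u',x)$. Let $P$ be the matrix of $v$-coefficients of the actions that are maximal at $u$. Then $(I-P)(u-u')\le0$. Row $i$ of $I-P$ is a convex combination of $U_i\Xi/\alpha_i$ and $W_i\Xi/\beta_i$. Thus $I-P$ is a positive row scaling of some $M(t)\Xi$ with $t\in[\varepsilon,1-\varepsilon]^m$. Its inverse is nonnegative, and so $u\le u'$.

Finally, compute each $A_i$, each $B_i$ and the output $\langle d,x\rangle+c^T\Xi v$ by a chain of at most $m+n^2$ auxiliary nodes. ∎

## 3 Lower bound analysis

Let $V$ be the set of the $2n$ vertices of $K_{n,n}$, called rows and columns. Fix an integer $s$ with $2\le s\le n$, and put

$$k=\lceil\ln(en/s)\rceil,\qquad L=6k,\qquad p=200\sqrt{s/n}.$$

For $Y\subseteq V$, let $x^Y_e$ be $L$ times the number of endpoints of $e$ in $Y$. Then

$$0\le x^Y\le2L\mathbf 1,\qquad \nu(x^Y)\le L|Y|.\tag{3.1}$$

A permutation matrix $\Pi$ has $\nu(\Pi)=n$. We show that a small monotone system nevertheless values some $\Pi$ no higher than some $x^Y$ with $Y$ small.

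Until Theorem 3.1, we fix a monotone Bellman system of fan-in at most 6 and size $S\le e^s$ that is well posed on $[0,2L]^{n\times n}$. By (2.3), $z(x)$ is nondecreasing in $x$. We also assume $p\le1$. Let $Z$ be a random set containing each vertex independently with probability $p$, and let $Y$ be the union of $k$ independent copies of $Z$.

A *term* is an affine function $h(x)=b+\langle f,x\rangle$ such that $f\ge0$ and the support of $f$ is a matching. It is *short* if this matching has fewer than $s$ edges, and *long* otherwise.

For a long term, choose $s$ edges of largest weight, breaking ties by a fixed rule. Let $T(h)$ be the set of their $2s$ endpoints, and let $\tau>0$ be the smallest of their weights. The *truncation* of $h$ is

$$\bar h(x)=b+\sum_e\min\{f_e,\tau\}+\sum_e\max\{f_e-\tau,0\}\,x_e .$$

It is short and has three immediate properties:

- $\bar h(\Pi)=h(\Pi)$ whenever $h$ is supported in the perfect matching $\Pi$;
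- $\bar h(2L\mathbf 1)\le h(2L\mathbf 1)$;
- $\bar h(x^Y)$ depends only on $Y\cap T(h)$.

Suppose that a set $\mathcal A_j$ of short terms is given for each node $j$. Take an action of node $i$. Replace each $z_j$ in it by a member of $\mathcal A_j$, and each $x_e$ in it by $x_e$ or by $0$. Let $\mathcal B_i$ consist of all results that are terms. Each has at most $6s$ edges. Put

$$G_i(Q)=\sup_{h\in\mathcal B_i}h(x^Q),\qquad Q\subseteq V,$$

which is nondecreasing in $Q$. A long term $h\in\mathcal B_i$ with $T=T(h)$ is *admissible* if

$$\Pr\Big[\bar h(x^U)>G_i\big(U\cup(Y\setminus T)\big)\Big]\le e^{-5ks}\qquad\text{for every }U\subseteq T.\tag{3.2}$$

**Lemma 3.1** *The sets $\mathcal A_i$ can be chosen so that each $\mathcal A_i$ consists exactly of the constant $z_i(0)$, the short members of $\mathcal B_i$, and the truncations of the admissible long members of $\mathcal B_i$. Moreover, $h(2L\mathbf 1)\le z_i(2L\mathbf 1)$ for all $h\in\mathcal A_i\cup\mathcal B_i$.*

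**Proof:** Consider the tuples $(\mathcal A_i)$ of sets of short terms that satisfy the last inequality. Under inclusion they form a complete lattice.

The rule in the statement maps this lattice to itself. Indeed, the inequality holds for $z_i(0)$, passes to $\mathcal B_i$ because $z(2L\mathbf 1)$ solves the system, and survives truncation.

The rule also preserves inclusion, since enlarging $\mathcal B_i$ increases $G_i$ and makes (3.2) easier to satisfy. The Knaster–Tarski theorem gives a fixed point. ∎

We fix these sets from now on.

**Lemma 3.2** *With probability at least $1-e^{-2ks}$, we have $h(x^Y)\le z_i(x^Y)$ for all $i$ and all $h\in\mathcal A_i$.*

**Proof:** Fix $i$, $T$ and $U$. As $h$ ranges over the admissible terms with $T(h)=T$, the events in (3.2) are nested. The probability space is finite, so their union has probability at most $e^{-5ks}$. These events are independent of $Y\cap T$, and there are at most $\binom ns^2\le e^{2ks}$ sets $T$. Hence, outside an event of probability $Se^{-3ks}\le e^{-2ks}$, every admissible $h\in\mathcal B_i$ at every node satisfies $\bar h(x^Y)\le G_i(Y)$.

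For such a $Y$, put $u_i=\sup_{h\in\mathcal A_i}h(x^Y)$. By Lemma 3.1, $u$ is finite, $u\ge z(0)$, and $u_i\le\max\{z_i(0),G_i(Y)\}$. All coefficients are nonnegative, so

$$G_i(Y)\le F_i(u,x^Y),\qquad z_i(0)=F_i(z(0),0)\le F_i(u,x^Y).$$

Thus $u\le F(u,x^Y)$, and (2.3) gives $u\le z(x^Y)$. ∎

Call $T$ *bad* for node $i$ if $T=T(h)$ for some long term $h\in\mathcal B_i$ that is not admissible. The next lemma is the central step.

**Lemma 3.3** *Each node has at most $(32e^6/p^2)^s$ bad sets.*

**Proof:** Fix the node and drop its index. For every bad $T$, fix a term $h_T$ and a set $U_T\subseteq T$ that violate (3.2).

Since $G$ is nondecreasing, the event in (3.2) for $Y$ implies the same event for each of the $k$ independent copies of $Z$. Therefore

$$\bar h_T(x^{U_T})>G\big(U_T\cup(Z\setminus T)\big)\tag{3.3}$$

holds with probability greater than $e^{-5s}$.

Let $\chi$ be a uniformly random subset of $V$, independent of $Z$. Call a bad set $T$ *exposed* if $T\subseteq Z$, $\chi\cap T=U_T$, and (3.3) holds. These three events are independent, so

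$$\Pr[T\text{ is exposed}]\ge p^{2s}4^{-s}e^{-5s}.\tag{3.4}$$

We claim that any two sets $T,T'$ exposed by the same pair $(Z,\chi)$ satisfy

$$|T\setminus T'|<s/k.\tag{3.5}$$

Let $h_T=b+\langle f,\cdot\rangle$ have threshold $\tau$. For $v\in T$, let $f(v)\ge\tau$ be the weight of the edge of $f$ at $v$. Put

$$\beta=b+L\sum_{v\in\chi\cap T}(f(v)-\tau),$$

and define $b',f',\tau',\beta'$ from $T'$ in the same way. Since $f$ has at most $6s$ edges,

$$\bar h_T(x^{U_T})\le\beta+6s\tau.$$

Let $Q=U_T\cup(Z\setminus T)$. Because $T'\subseteq Z$ and $U_T=\chi\cap T$, the set $Q$ contains both $T'\setminus T$ and $\chi\cap T'$. Hence

$$G(Q)\ge h_{T'}(x^Q)\ge b'+L\sum_{v\in Q\cap T'}f'(v)\ge\beta'+L\tau'|T'\setminus T|.$$

Now (3.3) and its counterpart for $T'$ give

$$\beta+6s\tau>\beta'+L\tau'|T'\setminus T|,\qquad \beta'+6s\tau'>\beta+L\tau|T\setminus T'|.$$

The two set differences have the same size. Adding the inequalities and dividing by $L(\tau+\tau')$ proves (3.5).

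If some $T_0$ is exposed, then every exposed set is determined by a subset of $T_0$ and fewer than $s/k$ other vertices. So the number of exposed sets never exceeds

$$4^s\sum_{j\le s/k}\binom{2n}j\le4^s\Big(\frac{2ekn}s\Big)^{s/k}\le(8e)^s.$$

Here we used $en/s\le e^k$ and $2k\le2^k$. Taking expectations and comparing with (3.4) proves the lemma. ∎

**Theorem 3.1** *Consider a monotone Bellman system of fan-in at most 6 and size at most $e^s$ that is well posed on $[0,2L]^{n\times n}$. There are a permutation matrix $\Pi$ and a set $Y\subseteq V$ such that*

$$z_o(\Pi)\le z_o(x^Y),\qquad |Y|\le802\,k\sqrt{ns}.$$

**Proof:** If $p>1$, let $Y$ be the set of all rows. Then $x^Y\ge\Pi$ and $|Y|=n<200\sqrt{ns}$. So assume $p\le1$.

A uniformly random permutation matches the rows of a given bad set onto its columns with probability $1/\binom ns\le(s/n)^s$. By Lemma 3.3, the probability that this happens for some bad set of some node is at most

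$$e^s\Big(\frac{32e^6}{p^2}\cdot\frac sn\Big)^s=\Big(\frac{32e^7}{40000}\Big)^s<1.$$

We can therefore fix $\Pi$ such that, for every $i$, all long members of $\mathcal B_i$ supported in $\Pi$ are admissible.

Let $u_i$ be the supremum of $h(\Pi)$ over the $h\in\mathcal A_i$ supported in $\Pi$. It is finite by Lemma 3.1. Take any action of node $i$. Substitute terms supported in $\Pi$ that nearly attain the values $u_j$, and replace the variables $x_e$ outside $\Pi$ by $0$. The result is supported in $\Pi$, so it belongs to $\mathcal B_i$. Either it or its truncation belongs to $\mathcal A_i$, with the same value at $\Pi$. It follows that $u\ge F(u,\Pi)$, and (2.3) gives

$$z_o(\Pi)\le u_o.\tag{3.6}$$

Now take any $h\in\mathcal A_o$ supported in $\Pi$. Condition $Y$ on containing the fewer than $s$ rows that meet the support of $h$. This event has probability at least $p^s\ge e^{-ks}$. Hence the conclusion of Lemma 3.2 fails with conditional probability at most $e^{-ks}<1/2$.

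The conditional expectation of $|Y|$ is at most $s+2nkp\le401k\sqrt{ns}$. By Markov's inequality, some $Y$ with $|Y|\le802k\sqrt{ns}$ satisfies

$$h(\Pi)\le h(x^Y)\le z_o(x^Y).$$

There are only finitely many sets $Y$, so one of them satisfies both the size bound and $u_o\le z_o(x^Y)$. Together with (3.6), this proves the theorem. ∎

Next we allow coefficients of both signs on $x$. Subtracting a linear function from each node to gain monotonicity is an idea used in [10, Proposition 3.2]. On a bounded domain we also need a projective change of variables.

**Theorem 3.2** *Let a Bellman system of fan-in at most 2 and size $S$ be well posed on $[-1,1]^{n\times n}$. Suppose that $\gamma\ge1$ and that*

$$\nu(x)/\gamma-2n^{-2}\le z_o(x)\le\nu(x)+2n^{-2}$$

*on this box. Then $\ln(Sn)\ge\kappa n/(\gamma^2\ln^4(2\gamma))$.*

**Proof:** Put $\delta=2n^{-2}$. Let

$$\varphi_i(x)=z_i(0)+\sum_e\big(z_i(0)-z_i(-E_e)\big)x_e$$

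be the affine function that agrees with $z_i$ at $0$ and at all points $-E_e$. For an action $a$ of node $i$, write

$$a(\varphi(x),x)-\varphi_i(x)=\langle\ell_a,x\rangle-b_a.$$

The left side is nonpositive at each $-E_e$, so $\ell_a+b_a\mathbf 1\ge0$. Let $P_a$ be the vector of $z$-coefficients of $a$, and replace $a$ by

$$\tilde a(\tilde z,x)=\langle P_a,\tilde z\rangle+\langle\ell_a+b_a\mathbf 1,x\rangle-b_a.$$

The new system is monotone.

Let $x\ge0$ and $|x|\le1/2$. Put $\eta=1-|x|$ and $\hat x=x/\eta$, so that $|\hat x|\le1$. For $u\in R^S$ and $\tilde u=\eta(u-\varphi(\hat x))$, direct substitution gives

$$\tilde a(\tilde u,x)=\eta\big(a(u,\hat x)-\varphi_i(\hat x)\big).$$

So the new system is well posed at $x$, with solution $\tilde z(x)=\eta(z(\hat x)-\varphi(\hat x))$. Since $\nu$ vanishes at $0$ and at each $-E_e$, we have $|\varphi_o(\hat x)|\le3\delta$. By the homogeneity of $\nu$,

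$$\nu(x)/\gamma-4\delta\le\tilde z_o(x)\le\nu(x)+4\delta.\tag{3.7}$$

It remains to restore small fan-in. The matrix $\ell_a+b_a\mathbf 1$ lies in the span of $\mathbf 1$, $\nabla\varphi_i$, and two further matrices of the form $\nabla\varphi_j$ or $E_e$. There are at most $S(S+n^2)^2$ such subspaces, each of dimension at most 4.

Each subspace meets the nonnegative orthant in a pointed cone with at most $n^6$ extreme rays. By Carathéodory's theorem, every point of this cone is a nonnegative combination of at most four of them. Compute a linear form generating each ray by a chain of $n^2$ auxiliary nodes. We obtain a monotone system of fan-in at most 6 and size at most $S^3n^{15}$.

Let $s=\lceil\ln(S^3n^{15})\rceil$, so that $2\le s\le17\ln(Sn)$. If $s>n$, there is nothing more to prove. Otherwise apply Theorem 3.1 to $x\mapsto\tilde z\big(x/(4Ln^2)\big)$. By (3.1) and (3.7),

$$n/\gamma\le L|Y|+32Ln^2\delta\le5200\,k^2\sqrt{ns}.$$

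For $\rho=n/s\ge1$, this implies

$$\sqrt\rho\le5200\,\gamma\,(2+\ln\rho)^2.$$

Since $(2+\ln\rho)^2=O(\rho^{1/4})$, we first get $\rho=O(\gamma^4)$. Substituting this back gives $\rho=O(\gamma^2\ln^4(2\gamma))$, which is the assertion. ∎

**Theorem 3.3** *Let $M$ be a P-matrix of order $m$, let $(M,c)$ be structurally convex, and let $\mu\ge0$ and $\gamma\ge1$. If*

$$\nu(x)/\gamma-n^{-2}\le\theta_\mu(x)\le\nu(x)+n^{-2}\qquad\text{for all }x\in[-1,1]^{n\times n},\tag{3.8}$$

*then (1.3) holds.*

**Proof:** Theorem 2.1 gives a system of size $S\le(mn)^5$ whose output is within $n^{-2}$ of $\theta_\mu$ on the box. Apply Theorem 3.2 and decrease $\kappa$. ∎

## 4 Sharpness and applications

The following construction uses universal hashing [5] and colour coding [1].

**Theorem 4.1** *For every integer $s$ with $1\le s\le n$, there is a function $\theta$ with*

$$\frac{\nu(x)}{5\sqrt{n/s}}\le\theta(x)\le\nu(x)\qquad\text{for all }x\in R^{n\times n}$$

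*that is the reduced objective of each of the following:*

1. *a program (1.1) with $m=n^{O(s)}$, $c\ge0$, and a triangular P-matrix with nonpositive off-diagonal entries;*
2. *a structurally convex program (1.1) with $m=n^{O(1)}2^{O(s)}$.*

*Moreover, $\nu$ itself is the reduced objective of a structurally convex program with $m=2^{O(n)}$. Consequently, every factor $\gamma\ge1$ is attained with $m=n^{O(1)}2^{O(n/\gamma^2)}$.*

**Proof:** Let $g=\lceil\sqrt{2n/s}\rceil$. By [5], there is a family of $O(n^2)$ maps from $\{1,\dots,n\}$ to $\mathbb Z_g$ under which any two distinct points collide with probability at most $1/g$. Choose one map for the rows and, independently, one for the columns. They divide the edges into $g^2$ blocks $B$.

Let $\nu_B(x)$ be the largest weight of a matching with at most $s$ edges in $B$, and put

$$\theta(x)=\frac1g\,\mathbb E\sum_B\nu_B(x).$$

The blocks split into $g$ cyclic diagonals. The blocks of one diagonal share no vertex, so $\theta\le\nu$.

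Conversely, take an optimal matching whose weights are all positive. For a given edge of it, the expected number of its other edges in the same block is at most $n/g^2\le s/2$. With probability at least $1/2$, that block therefore contains at most $s$ edges of the matching. This gives $\theta\ge\nu/(2g)$, and $2g\le5\sqrt{n/s}$.

For part 1, write $\nu_B=\max\{\ell_0,\dots,\ell_K\}$ with linear forms $\ell_j$, where $K=n^{O(s)}$ and $\ell_K=0$. Set $y_0=0$ and

$$y_j=\max\{0,\ y_{j-1}+\ell_{j-1}(x)-\ell_j(x)\},\qquad j=1,\dots,K.$$

Then $y_K=\nu_B(x)$. These equations form a complementarity problem of the required kind. Take the direct sum over all blocks and all pairs of maps.

For part 2, take $n^{O(1)}2^{O(s)}$ colourings of $\{1,\dots,n\}$ with $s$ colours such that every $s$-set is coloured injectively by one of them. Random colourings suffice, since each works for a given set with probability at least $e^{-s}$.

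Fix one colouring of the rows and one of the columns. For sets $C,C'$ of colours, define

$$D(C,C')=\max\Big\{0,\ \max_{(i,j)}\big[x_{ij}+D(C\setminus\{\operatorname{col}i\},\,C'\setminus\{\operatorname{col}j\})\big]\Big\}.$$

Here $(i,j)$ ranges over the edges of $B$ with $\operatorname{col}i\in C$ and $\operatorname{col}j\in C'$. Then $\nu_B$ is the maximum, over all pairs of colourings, of $D$ at the full colour sets. So $\theta$ is computed without feedback by nonnegative combinations and $n^{O(1)}2^{O(s)}$ binary maxima.

Write the $j$th maximum as $\max\{A_j,B_j\}=B_j+y_j$, where $y_j=\max\{0,A_j-B_j\}$. This gives a program (1.1) with a unit lower triangular matrix $M$. The function $c^Ty(r)$ is obtained by setting $x=0$ and replacing the $j$th maximum by $\max\{A_j-r_j,B_j\}$. Hence it is convex.

The same recursion with a single block and $s=n$ computes $\nu$. For the last assertion, use this exact formulation when $\gamma<5$, and take $s=\lceil25n/\gamma^2\rceil$ otherwise. ∎

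For programs of polynomial size, Theorems 3.3 and 4.1 place the best factor between $\Omega(\sqrt n/\ln^{5/2}n)$ and $O(\sqrt{n/\ln n})$. We do not know whether the factor $\ln^4(2\gamma)$ can be removed from (1.3).

**Corollary 4.1** *The bound (1.3) holds if (3.8) is satisfied with $\theta_\mu$ replaced by either of the following:*

1. *the optimal value, from a fixed initial distribution, of a Markov decision process with $m$ state-action pairs and rewards affine in $x$, whose transition probabilities and discount factor in $[0,1)$ do not depend on $x$;*
2. *the output of an input convex neural network [3] with $m$ neurons, any depth, real weights, and arbitrary convex nondecreasing activation functions $R\to R$.*

**Proof:** In case 1, the Bellman operator is an order preserving contraction, which gives (2.3). In case 2, the weights between neurons are nonnegative, and each activation is a supremum of nondecreasing affine functions. There (2.3) follows by induction over the neurons. In both cases, splitting the sums gives a system of fan-in at most 2 and size $(mn)^{O(1)}$. Theorem 3.2 applies. ∎

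The function $\nu$ is the support function of the polytope $P_n$ of doubly substochastic matrices, which has $n^2+2n$ facets.

**Corollary 4.2** *Let $Q$ be an affine image of a polytope that is combinatorially equivalent to the $m$-dimensional cube. If $\gamma^{-1}P_n\subseteq Q\subseteq P_n$, then (1.3) holds.*

**Proof:** In suitable affine coordinates the cube is $\{\pi\ge0\mid M^T\pi\le c\}$, where the $i$th inequalities of the two groups define opposite facets. Each index set $J$ gives a nondegenerate vertex $\pi^J$. It vanishes outside $J$ and has $\pi^J_J=M_{JJ}^{-T}c_J>0$. For $i\notin J$ and $H=J\cup\{i\}$, Cramer's rule gives

$$0<(c-M^T\pi^J)_i=\pi_i^H\,\frac{\det M_{HH}}{\det M_{JJ}}.$$

By induction $M$ is a P-matrix. By Proposition 2.1, $(M,c)$ is structurally convex.

Every $\pi$ in the cube satisfies $-r^T\pi\le c^Ty(r)$, with equality at $\pi^J$ when $J$ is the support of $y(r)$. So the support function of $Q$ has the form $\langle d,x\rangle+c^Ty(Nx)$, and Theorem 3.3 applies. ∎

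Finally, when there is no additive error, convexity is needed only locally and only under small perturbations of the data.

**Corollary 4.3** *Let $M$ be any P-matrix, and suppose that $\nu/\gamma\le\theta\le\nu$ near $x=0$. Suppose also that, for all $(N',q')$ sufficiently close to $(N,q)$, the reduced objective is convex in some neighbourhood of $0$. Then (1.3) holds, even with $m$ replaced by the number of indices $i$ such that $y_i(q)=(My(q)+q)_i=0$.*

**Proof:** Let $K$ be the set of these indices, and let $J$ be the support of $y(q)$. The set $K$ is nonempty, because $\theta$ is not affine near $0$.

For $r$ near $q$, eliminating $y_J$ shows that $c^Ty(r)$ equals a linear function plus

$$\tilde c^T\tilde y\big(r_K-M_{KJ}M_{JJ}^{-1}r_J\big)$$

for a fixed vector $\tilde c$. Here $\tilde y$ is the solution function of the Schur complement $\tilde M=M_{KK}-M_{KJ}M_{JJ}^{-1}M_{JK}$, which is a P-matrix. The argument of $\tilde y$ vanishes at $r=q$, and $\theta(0)=0$. Hence, near $0$,

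$$\theta(x)=\langle\tilde d,x\rangle+\tilde c^T\tilde y(\tilde Nx)$$

for suitable $\tilde d$ and $\tilde N$. By homogeneity, the right side lies between $\nu/\gamma$ and $\nu$ everywhere.

Suppose that $(\tilde M,\tilde c)$ is not structurally convex. Then (2.1) holds for this pair with a negative coefficient near some point $\bar r$, which we may scale to be arbitrarily small. Add $\bar r$ to $q_K$, and perturb $N_K$ slightly so that $\ell\circ\tilde N\ne0$. The resulting reduced objective is convex in no neighbourhood of $0$, contrary to the hypothesis. Thus Theorem 3.3 applies to $(\tilde M,\tilde c)$. ∎

In particular, for large $n$, the polynomial-size formulations of $\nu$ that follow from [19] lose their convexity under arbitrarily small changes of $N$ and $q$. The same is true of every other formulation (1.1) of $\nu$ with a P-matrix of order $2^{o(n)}$.
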